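# OPTIMAL RATES OF DISCRETIZATION FOR THE EXACT DISTRIBUTION OF A MEAN OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\alpha$ be the parameter of a Dirichlet process on the line, with total mass $a$ and with the logarithmic moment needed for the random mean to exist. We study the least uniform error in the distribution function of the mean that can be achieved by replacing $\alpha$ with an $n$-point measure of the same mass. We show that: (i) the error is at most $C/n$, with $C$ absolute, and one replacement achieves this for the prior and all posteriors at once; (ii) for every $a$, the supremum of the error over $\alpha$ is at least $1/(2n)$; (iii) if $\alpha$ has a nonzero absolutely continuous part and a logarithmic moment of some order $p>\max(1,a)$, the error has exact order $n^{-1-a}$, and an explicit integral gives its coefficient up to factors depending only on $a$; (iv) a logarithmic moment of order $\max(1,a)$ does not suffice for this rate. As an application, every nondegenerate generalized gamma convolution is uniformly within $C/n$ of a convolution of at most $n$ gamma laws.

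*AMS subject classifications.* Primary 62E17; secondary 60G57, 60E07, 41A25.

*Key words and phrases.* Dirichlet process, distribution of linear functionals, best approximation, quantization, generalized gamma convolution.

## 1. Introduction

The distribution of the mean of a Dirichlet process was determined by Cifarelli and Regazzini (1990). See Lijoi and Regazzini (2004) and Dolera and Favaro (2026) for later developments. To evaluate it with a guaranteed error, Regazzini, Guglielmi and Di Nunno (2002), henceforth RGD, replace the parameter $\alpha$ by a finitely supported measure. The integrand in their inversion formula then becomes a finite product.

Their Table 1 certifies errors of $0.005$ or $0.01$ with supports of between $5{,}817$ and $1{,}486{,}500$ points. These sizes depend on the shape of $\alpha$ and grow quickly with its total mass $a$. We ask how much of this cost belongs to the problem itself: *how many atoms are needed for an error $\varepsilon$?*

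The paper gives three answers.

1. For every $\alpha$ for which the mean exists, $C/\varepsilon$ atoms suffice, with $C$ absolute. The atoms and their weights can be chosen before any data are seen, and the bound then holds for every posterior.
2. For every $a$, no number smaller than $1/(2\varepsilon)$ suffices for all $\alpha$ of mass $a$.
3. For a fixed $\alpha$ with a nonzero absolutely continuous part and a logarithmic moment of order greater than $\max(1,a)$, the number needed is of order $\varepsilon^{-1/(1+a)}$ as $\varepsilon\to0$. Thus a larger total mass improves the exponent.

We do not determine the best constants.

The closest earlier result is the bound in Section 6 of RGD. It is linear in the uniform distance between the distribution functions of the two parameters, with a coefficient and additional terms that depend on $\alpha$ and on truncation levels. We know of no earlier bound that is uniform in $\alpha$, and of no lower bound. Truncations of the process itself, as in Muliere and Tardella (1998) and Catalano and Lavenant (2024), use random atoms and address a different problem.

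There is also related work on generalized gamma convolutions. Furman, Hackmann and Kuznetsov (2020) construct sums of $n$ gamma variables whose Laplace transforms converge geometrically on compact sets; see also Laverny, Masiello, Maume-Deschamps and Rullière (2021). Bailly, Rapin, Swan and von Sachs (2026) bound the error of approximation by a single gamma law. These works do not provide a rate in $n$ for distribution functions that is uniform over the class.

Our third answer is modeled on Zador's theorem in quantization [Graf and Luschgy (2000)]. Here the exponent is set by the total mass, and the weight is a logarithmic potential of $\alpha$. The proofs borrow three familiar devices: differentiation with respect to an intensity measure [Molchanov and Zuyev (2000)], local matching of moments [Ghosal and van der Vaart (2007)], and splitting of mass between the endpoints of a cell [Pagès and Wilbertz (2012)].

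Section 2 contains the notation and a formula comparing two parameters. Section 3 proves the first two answers (Propositions 3 and 5), and Section 4 gives the third (Proposition 6). An application and two examples follow in Section 5. The longest proof is deferred to the Appendix.

## 2. Preliminary results

### 2.1. Notation

Write $\langle x\rangle=1+|x|$. Let $\mathbb A$ be the set of nonzero finite measures $\gamma$ on $\mathbb R$ with $\int\log\langle x\rangle\,\gamma(dx)<\infty$, and let $\mathbb A_a$ consist of those with mass $a$. A measure is *degenerate* if it is carried by one point.

Let $\xi_\gamma$ be the gamma random measure with parameter $\gamma$, and set
$$Z_\gamma=\int x\,\xi_\gamma(dx),\qquad M_\gamma=\frac{Z_\gamma}{\xi_\gamma(\mathbb R)},\qquad F(\sigma;\gamma)=P\{M_\gamma\le\sigma\}.$$
Then $M_\gamma$ is the mean of a Dirichlet process with parameter $\gamma$, and it is independent of $\xi_\gamma(\mathbb R)$. The logarithmic moment is necessary and sufficient for its existence (RGD, Proposition 1).

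For a given $\sigma$, which we suppress from the notation, put $Y_\gamma=\int(x-\sigma)\xi_\gamma(dx)$. By Proposition 2 of RGD, its characteristic function is
$$\phi_\gamma(t)=\exp\Big\{-\int\log[1-it(x-\sigma)]\gamma(dx)\Big\}=E[1-it(M_\gamma-\sigma)]^{-\gamma(\mathbb R)}.\tag{1}$$
Proposition 3 of RGD, which builds on Hannum, Hollander and Langberg (1981), states that
$$F(\sigma;\gamma)=P\{Y_\gamma\le0\}=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\phi_\gamma(t)\frac{dt}t,\tag{2}$$
unless $\gamma$ is carried by $\{\sigma\}$.

For $\alpha,\beta\in\mathbb A_a$, define
$$d(\alpha,\beta)=\sup_\sigma|F(\sigma;\alpha)-F(\sigma;\beta)|,\qquad d^*(\alpha,\beta)=\sup_{\nu\in\mathbb A\cup\{0\}}d(\alpha+\nu,\beta+\nu).$$
Taking $\nu=\sum\delta_{x_i}$ shows that $d^*$ controls every posterior distribution of the mean. Let $E_n(\alpha)$ and $E_n^*(\alpha)$ be the infima of $d(\alpha,\beta)$ and $d^*(\alpha,\beta)$ over all $\beta\in\mathbb A_a$ with at most $n$ support points. Since $E_n\le E_n^*$, we prove upper bounds for $E_n^*$ and lower bounds for $E_n$.

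As $\phi_{\alpha+\nu}=\phi_\alpha\phi_\nu$, whenever (2) applies we have
$$|F(\sigma;\alpha+\nu)-F(\sigma;\beta+\nu)|\le\frac1\pi\int_0^\infty|\phi_\alpha(t)-\phi_\beta(t)|\frac{dt}t.\tag{3}$$

The *$m$-point Gauss rule* of a finite measure on a bounded interval is a positive measure on that interval, with at most $m$ support points and the same moments of orders $0,\dots,2m-1$. In Sections 2 and 3, $C$ denotes absolute constants.

### 2.2. Two concentration bounds

**PROPOSITION 1.** *Let $\gamma\in\mathbb A$, $\sigma\in\mathbb R$ and $r>0$.*

(i) *If $\gamma\{|x-\sigma|\ge l\}\ge\eta$, with $l>0$ and $0<\eta\le4$, then $Ee^{-|Y_\gamma|/r}\le C(r/l)^{\eta/8}$.*

(ii) *Suppose that $\tau\le\gamma$ has mass $b\le8$ and gives mass at least $b/2$ to each of $(-\infty,0]$ and $[0,\infty)$. Put $\Lambda(r)=\int\log^+(|x|/r)\tau(dx)$. Then $Ee^{-|Y_\gamma|/r}\le Ce^{-\Lambda(r)/48}$.*

PROOF. The Fourier representation of $e^{-|y|}$ gives
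$$Ee^{-|Y_\gamma|/r}\le\frac2\pi\int_0^\infty\frac{|\phi_\gamma(s/r)|}{1+s^2}\,ds.$$
For (i), use $|\phi_\gamma(t)|\le\min\{1,(tl)^{-\eta}\}\le(tl)^{-\eta/8}$.

For (ii), put $\Lambda^\sigma(r)=\int\log^+(|x-\sigma|/r)\tau(dx)$. We have $|\phi_\gamma(s/r)|\le e^{-\Lambda^\sigma(r/s)}$ and $\Lambda^\sigma(r/s)\ge\Lambda^\sigma(r)-8\log^+(1/s)$. Hence
$$|\phi_\gamma(s/r)|\le|\phi_\gamma(s/r)|^{1/16}\le e^{-\Lambda^\sigma(r)/16}\max(1,s^{-1/2}).$$
At least half of $\tau$ lies at distance $|\sigma|$ or more from $\sigma$, so that $b\log^+(|\sigma|/r)\le2\Lambda^\sigma(r)$. Therefore
$$\Lambda(r)\le8\log2+\Lambda^\sigma(r)+b\log^+(|\sigma|/r)\le8\log2+3\Lambda^\sigma(r),$$
and (ii) follows. □

### 2.3. Comparison of two parameters

Let $\gamma_0,\gamma_1\in\mathbb A$ have equal mass. For $0\le s\le1$ and $x\ne\sigma$, set $\gamma_s=(1-s)\gamma_0+s\gamma_1$ and
$$D(x)=(\gamma_1-\gamma_0)(-\infty,x],\qquad h_s(x)=E\big[e^{-|Y_{\gamma_s}|/|x-\sigma|};\ (x-\sigma)Y_{\gamma_s}<0\big].$$
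On each side of $\sigma$, the function $h_s$ is continuous, bounded by $1$ and nondecreasing in $|x-\sigma|$. The logarithmic moments give $\int|D(x)|\langle x\rangle^{-1}dx<\infty$. For $r>0$, put
$$\Delta_\pm(r)=\Big|\int_r^\infty D(\pm x)\frac{dx}x\Big|=\Big|\int_{\{\pm x>r\}}\log\frac{|x|}r\,(\gamma_1-\gamma_0)(dx)\Big|.$$

**PROPOSITION 2.** *Let $L>0$, $L\ge|\sigma|$, $0<c\le1$ and $0<\eta\le4$. Suppose that $\gamma_0$ and $\gamma_1$ both give mass at least $\eta$ to $\{|x-\sigma|\ge cL\}$. Then*
$$F(\sigma;\gamma_1)-F(\sigma;\gamma_0)=\int_0^1\!\!\int_{\mathbb R}\frac{h_s(x)}{|x-\sigma|}D(x)\,dx\,ds.\tag{4}$$
*Moreover, let $H_s^\pm$ be the subprobability measure on $[2L,\infty)$ with $H_s^\pm[2L,r]=h_s(\pm r)$. Then*
$$|F(\sigma;\gamma_1)-F(\sigma;\gamma_0)|\le\frac{C\|D\|_\infty}{c\eta}+\sum_\pm\sup_s\int\Delta_\pm\,dH_s^\pm.\tag{5}$$

PROOF. Write $v=x-\sigma$. Integration by parts in (1) gives
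$$\partial_s\phi_{\gamma_s}(t)=-it\,\phi_{\gamma_s}(t)\int\frac{D(x)}{1-itv}\,dx.$$
By (2), the left side of (4) is therefore
$$\lim_{\varepsilon\downarrow0}\int_0^1\!\!\int_{\mathbb R}D(x)\Big\{\frac1\pi\int_\varepsilon^\infty\operatorname{Re}\frac{\phi_{\gamma_s}(t)}{1-itv}\,dt\Big\}dx\,ds.$$
Fubini's theorem applies because $|\phi_{\gamma_s}(t)|\le(cLt)^{-\eta/8}$. Indeed, for fixed $\varepsilon$, the innermost integral taken in absolute value is $O(\min\{|v|^{\eta/8-1},|v|^{-1}\})$.

The ratio $\phi_{\gamma_s}(t)/(1-itv)$ is integrable. It is the characteristic function of $W=Y_{\gamma_s}+v\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. For $\varepsilon=0$, the expression in braces is thus the density of $W$ at $0$, which equals $h_s(x)/|v|$.

The part omitted for $\varepsilon>0$ is $E[\sin(\varepsilon W)/(\pi W)]$. Its modulus is at most $\varepsilon/\pi$. It is also at most $C/|v|$, since the sine integral is bounded and the density of $W$ has total variation at most $2/|v|$. Dominated convergence proves (4).

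By Proposition 1(i), the region $|x|\le2L$ contributes to (4) at most
$$C\|D\|_\infty\int_0^{3L}\Big(\frac v{cL}\Big)^{\eta/8}\frac{dv}v\le\frac{C\|D\|_\infty}{c\eta}.$$
For $|x|>2L$, the quantities $1/|x-\sigma|$ and $1/|x|$ differ by at most $2L/x^2$. Replacing the first by the second costs at most $2\|D\|_\infty$. Writing $h_s(\pm r)=H_s^\pm[2L,r]$ and changing the order of integration gives (5). □

## 3. A bound valid for every parameter

### 3.1. The upper bound

**PROPOSITION 3.** *There is an absolute constant $C$ with the following property. For all $a>0$, $\alpha\in\mathbb A_a$ and $n\ge1$, some $\beta\in\mathbb A_a$ with at most $n$ support points satisfies*
$$d^*(\alpha,\beta)\le C/n.$$
*These points can be taken in the convex hull of the support of $\alpha$.*

PROOF. We may assume that $\alpha$ is nondegenerate. For each $N\ge2$ we obtain an error $C/N$ with at most $6N+6$ atoms, which suffices.

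Let $b=\min(a,8)$. Let $\tau$ consist of the leftmost mass $b/2$ and the rightmost mass $b/2$ of $\alpha$, splitting atoms if necessary. After a translation, there is an $\ell\ge0$, with $\pm\ell$ in the convex hull of the support, such that the core $\alpha^c=\alpha-\tau$ is carried by $[-\ell,\ell]$ and
$$\tau(\mathbb R)=b,\qquad\tau(-\infty,-\ell]\ge b/2,\qquad\tau[\ell,\infty)\ge b/2.\tag{6}$$
We modify $\tau$ three times, always preserving (6), and then modify the core. None of the modifications depends on $\sigma$ or $\nu$.

To estimate the errors, fix $\nu$ and $\sigma$, and put $L=|\sigma|+\ell$. By right continuity we may assume $\sigma\ne0$. In view of (6), Proposition 2 applies with $c=1$ and $\eta=b/2$ to the successive measures $\alpha^c+\tau+\nu$.

STEP 0. *Bounded support.* Move the mass of $\tau$ outside $[-R,R]$ to $\pm R$. As $R\to\infty$, both $\|D\|_\infty$ and $\sup\Delta_\pm$ tend to $0$. By (5), the error is at most $1/N$ for large $R$, uniformly in $\sigma$ and $\nu$. From now on, $\Lambda$ is the function of Proposition 1(ii) for this truncated $\tau$. Nondegeneracy gives $\Lambda(0):=\Lambda(0+)=\infty$.

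STEP 1. *Removal of the smallest scales.* If $\Lambda(\ell)\le N-1$, put $r_0=\ell$ and do nothing. Otherwise choose $r_0>\ell$ with $\Lambda(r_0)=N-1$, and move the mass in $\{\ell<|x|<r_0\}$ to $\pm\ell$ according to its sign. In either case $r_0>0$.

Moving the atoms of $\xi_\tau$ in the same way changes $Y=Y_{\alpha^c+\tau+\nu}$ by at most $r_0\xi_\tau(\mathbb R)$. Also $\Lambda(Nr_0)\ge N-1-8\log N$. By Proposition 1(ii), the error is at most
$$P\{|Y|\le Nr_0\}+P\{\xi_\tau(\mathbb R)>N\}\le Ce^{-(N-1-8\log N)/48}+\frac8N\le\frac CN.$$
The function $\Lambda$ is unchanged on $[r_0,\infty)$.

STEP 2. *The tails.* Choose knots $r_0<\dots<r_k$, where $r_k$ is the largest value of $|x|$ on the support of $\tau$. Besides $r_0$, they consist of:

- the points of $[r_0,r_k]$ where $1+\Lambda$ equals $N/i$ for some $i\in\{1,\dots,N\}$;
- at most $N-1$ points ensuring that $\tau\{r_{j-1}<|x|<r_j\}\le b/N$ for every $j$;
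- the moduli of the two extreme points of the support, when they exceed $r_0$.

There are at most $2N+2$ knots. If $r_{j-1}<|x|<r_j$, split the mass at $x$ between $r_{j-1}\operatorname{sgn}x$ and $r_j\operatorname{sgn}x$ so as to preserve the mean of $\log|x|$. The new $\tau$ has at most $4N+6$ atoms, and $\|D\|_\infty\le b/N$.

As a function of $\log r$, each one-sided part of $\Lambda$ is convex and nonincreasing, and it has been replaced by its linear interpolant at the knots. Hence $\Lambda$ has not decreased, and $\Delta_\pm$ vanishes outside $[r_0,r_k]$. On each $[r_{j-1},r_j]$ we have $N/(i+1)\le1+\Lambda\le N/i$ for some $i\ge1$, so that
$$\Delta_\pm(r)\le\Lambda(r_{j-1})-\Lambda(r_j)\le\frac N{i(i+1)}\le\frac2N\{1+\Lambda(r)\}^2.$$

For $r\ge\max(2L,r_0)$, we have $|\pm r-\sigma|\le2r$ and $\Lambda(2r)\ge\Lambda(r)-8\log2$. Proposition 1(ii) therefore gives $h_s(\pm r)\le Ce^{-\Lambda(r)/48}$ for every $s$. Consequently
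$$\int\Delta_\pm\,dH_s^\pm\le\frac CN\int h_s(\pm r)^{-1/2}H_s^\pm(dr)\le\frac{2C}N.$$
By (5), the error of this step is at most $C/N$.

STEP 3. *The core.* Nothing is needed unless $a>8$ and $\ell>0$. In that case, partition $[-\ell,\ell]$ into $N$ equal intervals, and replace $\alpha^c$ on each by its two-point Gauss rule. This preserves $S=\int(x-\sigma)^2\alpha^c(dx)$, which we may assume positive.

The third derivative in $x$ of $\log[1-it(x-\sigma)]$ has modulus at most $2t^3$. Expand this function around the barycenter of each interval. For both the old and the new core, the second moments about the barycenters sum to at most $S$. Thus the exponent in (1) changes by at most
$$\frac{t^3}3\cdot\frac{2\ell}N\cdot2S.$$

On the core, $|x-\sigma|\le L$, and concavity gives
$$\log[1+t^2(x-\sigma)^2]\ge\frac{(x-\sigma)^2}{L^2}\log(1+t^2L^2).$$
Also, $\tau$ has mass at least $4$ at distance $L$ or more from $\sigma$. Both characteristic functions are therefore bounded in modulus by $(1+t^2L^2)^{-2-S/(2L^2)}$.

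Now use (3), the inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$, and $u^2/(1+u^2)\le u/2$. The error is at most
$$\frac{4\ell S}{3\pi NL^3}\int_0^\infty\frac u2(1+u^2)^{-1-S/(2L^2)}du=\frac{2\ell}{3\pi NL}\le\frac1N.$$

No step leaves the convex hull of the support. Adding the four errors completes the proof. □

### 3.2. Optimality

Since $Z_\gamma$ is $M_\gamma$ times an independent gamma variable, for $\alpha,\beta\in\mathbb A_a$ and any interval $I$ we have
$$|P\{Z_\alpha\in I\}-P\{Z_\beta\in I\}|\le2d(\alpha,\beta).\tag{7}$$
The next statement shows that $Z_\beta$ rarely takes large values on a scale where $\beta$ has no atom.

**PROPOSITION 4.** *Let $\beta\in\mathbb A_a$ have at most $n$ support points, and let $\max(4,n)\le K\le r<R$. If $\beta(r/K,R^K)=0$, then $P\{r<Z_\beta\le R\}\le C_an/K$, where $C_a$ depends only on $a$.*

PROOF. Write $\beta=\sum w_j\delta_{x_j}$ and $Z_\beta=\sum X_j$, where $X_j=x_j\xi_\beta\{x_j\}$. On the event in question, $X_j>r/n\ge1$ for some $j$ with $x_j>0$. By Markov's inequality, the indices with $x_j\le r/K$ contribute at most $na/K$ in total.

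Let $x_j\ge R^K$. Given the other summands, the event confines $X_j$ to a subinterval of $(1,\infty)$ of length at most $R$. The density of $X_j$ is
$$\frac{(y/x_j)^{w_j}e^{-y/x_j}}{y\,\Gamma(w_j)}.$$
Since $1/\Gamma(w)\le2w$ and $we^{-wz}\le1/z$ for $z>0$, this density is at most $2/\{y(K-2)\log R\}$ on $(1,R^2]$. Its integral there is at most $8/K$. On $(R^2,\infty)$ it is at most $C_a/R^2$. So the index $j$ contributes at most $8/K+C_a/R$. □

**PROPOSITION 5.** *Let $a>0$.*

(i) *For every $n$, $\ \sup_{\alpha\in\mathbb A_a}E_n(\alpha)\ge1/(2n)$.*

(ii) *There is an $\alpha\in\mathbb A_a$ with $\liminf_n n(\log n)^2E_n(\alpha)>0$.*

PROOF. (i) Fix $\epsilon\in(0,1)$ and $m\ge3$ with $e^{-\epsilon(m-1)}\le\epsilon$. We shall let $K\to\infty$. Put $r_k=\exp(K^k)$, and let $I_0,\dots,I_m$ be the successive intervals, closed on the right, into which $r_1,\dots,r_m$ divide the line. Let $\alpha$ give mass $w_k=\epsilon K^{-k}$ to $r_k$ for $2\le k\le m$, and its remaining mass to $0$.

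For $X_k=r_k\xi_\alpha\{r_k\}$ and $0<y\le r_k$,
$$P\{X_k\le y\}=(y/r_k)^{w_k}\{1+O(w_k)\}.$$
Hence $P\{X_k\le1\}\to e^{-\epsilon}$ and $P\{r_{k-1}<X_k\le r_k/m\}\to1-e^{-\epsilon}$. By independence, $P\{Z_\alpha\le r_j\}\to e^{-\epsilon(m-j)}$ for $1\le j\le m$. Thus $P\{Z_\alpha\in I_j\}\le\epsilon+o(1)$ for every $j$.

Let $\beta\in\mathbb A_a$ have at most $n$ support points. If neither $I_j$ nor an adjacent interval contains one of them, then $P\{Z_\beta\in I_j\}=o(1)$, uniformly in $\beta$. For $0<j<m$, this is Proposition 4. For $j=0$ it follows from $Z_\beta\ge r_2\xi_\beta(\mathbb R)$, and for $j=m$ from $Z_\beta\le r_{m-1}\xi_\beta(\mathbb R)$.

Up to probability $o(1)$, then, $Z_\beta$ lies in the union of at most $n$ blocks, each made of at most three consecutive intervals. One of these blocks has probability at least $1/n-o(1)$. By (7), $2E_n(\alpha)\ge1/n-3\epsilon-o(1)$, and (i) follows.

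(ii) Now put $r_k=\exp(2^{k^2})$ and $I_k=(r_k,r_{k+1}]$. For $k\ge2$, let $\alpha$ give to $r_k^2$ a mass $w_k$ proportional to $2^{-k^2}/(k\log^2k)$, with total mass $a$. Then $\alpha\in\mathbb A_a$. For large $k$, the summand $X_k=r_k^2\xi_\alpha\{r_k^2\}$ satisfies
$$P\{r_k<X_k\le r_k^2\}=\int_{1/r_k}^1\frac{u^{w_k-1}e^{-u}}{\Gamma(w_k)}\,du\ge\frac c{k\log^2k}$$
with $c>0$. The variable $Z_\alpha-X_k$ is independent of $X_k$ and lies in $[0,Z_\alpha]$. Hence $P\{Z_\alpha\in I_k\}\ge c/(2k\log^2k)$ for large $k$.

If $\beta$ has at most $n$ support points, there is a $k$ with $n<k\le4n+1$ such that $I_{k-1}\cup I_k\cup I_{k+1}$ contains none of them. Proposition 4 with $K=2^n$ gives $P\{Z_\beta\in I_k\}\le C_an2^{-n}$. Now apply (7). □

## 4. The exact order for a given parameter

### 4.1. Main result

Let $\rho$ be the density of the absolutely continuous part of $\alpha\in\mathbb A_a$. Define
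$$g(x)=\exp\Big\{-\frac1a\int\log|x-u|\,\alpha(du)\Big\},\qquad J(\alpha)=\int_{\mathbb R}\{\rho(x)g(x)^a\}^{1/(1+a)}dx.$$
The function $g$ is finite almost everywhere, because the logarithm is locally integrable. From $|x-u|\le\langle x\rangle\langle u\rangle$ we also get
$$g(x)\ge c_\alpha/\langle x\rangle\tag{8}$$
with $c_\alpha>0$. In particular, $J(\alpha)=0$ exactly when $\alpha$ is singular.

**PROPOSITION 6.** *For each $a>0$ there are positive finite constants $c_a$ and $C_a$ such that the following hold for every nondegenerate $\alpha\in\mathbb A_a$.*

(i) *Without further assumptions,*
$$\liminf_{n\to\infty}n^{1+a}E_n(\alpha)\ge c_aJ(\alpha)^{1+a}.$$

(ii) *If $\int(\log\langle x\rangle)^p\alpha(dx)<\infty$ for some $p>\max(1,a)$, then $J(\alpha)<\infty$ and*
$$\limsup_{n\to\infty}n^{1+a}E_n^*(\alpha)\le C_aJ(\alpha)^{1+a}.$$

Under the condition in (ii), both errors thus have exact order $n^{-1-a}$ if $\alpha$ is not singular, and both are $o(n^{-1-a})$ if it is. No smoothness of $\rho$ is needed, and smoothness does not improve the order. Part (ii) is proved in the Appendix.

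REMARK. For no value of $a$ can one take $p=\max(1,a)$. When $a\le1$, this follows from Proposition 5(ii). When $a>1$, let $\alpha$ have density proportional to
$$x^{-1}(\log x\,\log\log x)^{-1-a},\qquad x>e^e.$$
Its logarithmic moment of order $a$ is finite. But (8) gives $J(\alpha)=\infty$, so $n^{1+a}E_n(\alpha)\to\infty$ by (i).

### 4.2. Proof of the lower bound

Put $\varepsilon_n=E_n(\alpha)+n^{-2-a}$, which tends to $0$ by Proposition 3. Choose $\beta_n\in\mathbb A_a$ with at most $n$ support points and $d(\alpha,\beta_n)\le\varepsilon_n$. For $t>0$, the function $u\mapsto[1-it(u-\sigma)]^{-a}$ has total variation $k_a=aB(1/2,a/2)$. Integration by parts in the last member of (1) gives
$$|\phi_\alpha(t)-\phi_{\beta_n}(t)|\le k_a\varepsilon_n\qquad\text{for all }\sigma\text{ and }t.\tag{9}$$

Write $f=(\rho g^a)^{1/(1+a)}$ and
$$V_\gamma(y)=\frac12\int\log[(x-\sigma)^2+y^2]\gamma(dx),$$
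so that $|\phi_\gamma(1/y)|=y^ae^{-V_\gamma(y)}$ for $\gamma\in\mathbb A_a$. For almost every $\sigma$, as $y\downarrow0$,
$$e^{-V_\alpha(y)}\to g(\sigma)^a<\infty,\qquad V_\alpha'(y)\to\pi\rho(\sigma)<\infty.$$
The first limit is monotone convergence, and the second is Fatou's theorem on Poisson integrals.

Fix such a $\sigma$ with $\rho(\sigma)>0$, and set
$$\zeta_n=(k_a\varepsilon_n)^{1/(1+a)},\qquad y=\zeta_n/f(\sigma).$$
We claim that, for all large $n$, $\beta_n$ has an atom within distance $20y$ of $\sigma$.

Since $k_a\varepsilon_n=\rho(\sigma)g(\sigma)^ay^{1+a}$, inequality (9) gives
$$|V_{\beta_n}(jy)-V_\alpha(jy)|\le\{1+o(1)\}\rho(\sigma)y,\qquad j=1,2,20.$$
It follows that
$$\begin{aligned}V_{\beta_n}(2y)-V_{\beta_n}(y)&\ge\{\pi-2-o(1)\}\rho(\sigma)y,\\V_{\beta_n}(20y)-V_{\beta_n}(y)&\le\{19\pi+2+o(1)\}\rho(\sigma)y.\end{aligned}$$
On the other hand, for $v\ge20y$,
$$\log\frac{v^2+400y^2}{v^2+y^2}\ge\frac{399y^2}{2v^2}\ge66\log\frac{v^2+4y^2}{v^2+y^2}.$$
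If there were no atom within $20y$, the second increment of $V_{\beta_n}$ would be at least $66$ times the first. As $66(\pi-2)>19\pi+2$, the claim follows.

Take finitely many disjoint compact sets $S_i$ and numbers $f_i>0$ with $f_i\le f\le2f_i$ on $S_i$. By the claim, the intervals of radius $20\zeta_n/f_i$ around the atoms cover all of $S_i$ except a set of measure $o(1)$. This requires at least $\{|S_i|-o(1)\}f_i/(40\zeta_n)$ atoms. For large $n$, no atom serves two of the sets. Hence
$$\liminf_n n\zeta_n\ge\frac1{40}\sum_if_i|S_i|\ge\frac1{80}\int_{\bigcup S_i}f.$$
Taking the supremum over such families proves (i), with $c_a=80^{-1-a}/k_a$. □

## 5. An application and two examples

### 5.1. Generalized gamma convolutions

An *extended generalized gamma convolution* is a weak limit of laws of finite real linear combinations of independent gamma variables. Restricting the coefficients to be nonnegative gives the *generalized gamma convolutions*, which include the lognormal and Pareto laws; see Bondesson (1992). The Thorin measure of such a law may be infinite, so it matters here that the constant in Proposition 3 is free of $a$.

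**PROPOSITION 7.** *There is an absolute constant $C$ with the following property. If the law of $X$ is a nondegenerate extended generalized gamma convolution and $n\ge1$, there are independent gamma variables $G_j$ and real numbers $x_j$ such that*
$$\sup_u\Big|P\{X\le u\}-P\Big\{\sum_{j=1}^nx_jG_j\le u\Big\}\Big|\le\frac Cn.$$
*For a generalized gamma convolution, the $x_j$ can be taken nonnegative.*

PROOF. The law of $X$ is self-decomposable and nondegenerate, hence continuous [Sato (1999), Theorem 27.13]. Weak convergence to it is therefore uniform. Choose a finitely supported $\alpha$ such that the law of $Z_\alpha$ is within $1/n$ of that of $X$, and take $\beta$ from Proposition 3. Multiplying by an independent gamma variable does not increase the uniform distance, so the laws of $Z_\alpha$ and $Z_\beta$ are within $d(\alpha,\beta)$. The last assertion follows from the location of the atoms in Proposition 3. □

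### 5.2. Some illustrative examples

Both parameters below occur in Table 1 of RGD.

(a) Let $\alpha$ be $a$ times the standard Cauchy law. Then $g(x)=(1+x^2)^{-1/2}$ by Example (c) in Section 4 of RGD, and
$$J(\alpha)=\Big(\frac a\pi\Big)^{1/(1+a)}B\Big(\frac12,\frac1{2+2a}\Big).$$
As $\varepsilon\to0$, the number of atoms needed has order $\varepsilon^{-1/2}$ for $a=1$ and order $\varepsilon^{-1/11}$ for $a=10$.

(b) Let $\alpha$ be $100$ times the law of a standard Gaussian variable $X$. The table certifies an error of $0.01$ with $702{,}400$ atoms. We show that the two-point Gauss rule $\beta=50(\delta_{-1}+\delta_1)$ does better.

By the Gauss remainder formula, the exponents in (1) differ by at most
$$100\cdot\frac{6t^4}{4!}\,E(X^2-1)^2=50t^4.$$
Since $|X-\sigma|$ is stochastically larger than $|X|$,
$$E\log[1+t^2(X-\sigma)^2]\ge E\log(1+t^2X^2)\ge\tfrac13\log(1+3t^2).$$
The last step is Jensen's inequality for the convex function $u\mapsto u^{-1}\log(1+t^2u)$, under the size-biased law of $X^2$. Thus $|\phi_\alpha(t)|\le(1+3t^2)^{-50/3}$. The same bound holds for $\beta$, because $|\phi_\beta(t)|\le(1+2t^2)^{-25}$. By (3),
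$$d^*(\alpha,\beta)\le\frac{50}\pi\int_0^\infty\frac{t^3\,dt}{(1+3t^2)^{50/3}}=\frac{25}{2068\pi}<0.004.$$

## APPENDIX

**Proof of Proposition 6(ii).** Fix parameters as follows:

- $m$ is the least integer with $2m>a+2$;
- $\kappa$ satisfies $(1+a)/(1+p)<\kappa<1$;
- $\lambda$ satisfies $1<\lambda<\min(p/a,1/\kappa)$;
- $m'$ is an integer with $m'\ge m/(1-\kappa\lambda)$.

For a large integer $N$, put $U=N^\kappa$. We use Gauss rules on $[-e^U,e^U]$ and logarithmic splitting outside. Constants implicit in $O(\cdot)$ may depend on $\alpha$ and on all choices made before $N$, but not on $N$, $\sigma$ or $\nu$.

STEP 0. *Consequences of nondegeneracy.* Let $x_0$ be a point of largest $\alpha$-mass, and put $\eta=(a-\alpha\{x_0\})/2>0$. Every other point has mass at most $a/2$. Given an open neighborhood $Q$ of $x_0$, all sufficiently small $\vartheta>0$ satisfy
$$\alpha\{|x-\sigma|>3\vartheta\langle\sigma\rangle\}\ge\begin{cases}\eta,&\text{for all }\sigma,\\a/3,&\text{for }\sigma\notin Q.\end{cases}\tag{10}$$
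Otherwise, take counterexamples with $\vartheta\to0$ and with $\sigma$ converging in $[-\infty,\infty]$. An infinite limit is impossible since $\alpha$ is finite, and a finite limit would be too heavy an atom.

Put $y_0=\vartheta\langle\sigma\rangle$. For $|x-\sigma|\le y_0$,
$$y_0g(x)\le\exp\Big\{\frac1a\int_{\{|u-\sigma|\le3y_0\}}\log^+\frac{y_0}{|x-u|}\,\alpha(du)\Big\}.$$
By (10) and Jensen's inequality, this is at most an average over $u$ of $\max(1,y_0/|x-u|)^{1-\eta/a}$. Hence $\int_{\sigma-y_0}^{\sigma+y_0}g\le2+2a/\eta$.

Thus $g$ is locally integrable, and its integrals over the sets $\{2^j\le|x|\le2^{j+1}\}$, $j\ge0$, are bounded. With $w_0(x)=\{\log(e+|x|)\}^{-\lambda}$, it follows that
$$\int w_0g\,dx+\int w_0^{-a}d\alpha<\infty.\tag{11}$$
Hölder's inequality now gives $J:=J(\alpha)<\infty$.

STEP 1. *The mesh.* Fix $\epsilon>0$. There is a continuous $w>0$, equal to $w_0$ outside a compact set, such that
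$$\int wg\,dx+\int w^{-a}d\alpha<2J+\epsilon.\tag{12}$$
To see this, let $w_*=(\rho/g)^{1/(1+a)}$, redefined as $+\infty$ on a Lebesgue null set that carries the singular part of $\alpha$ and contains $\{g=\infty\}$. For $w_*$, both integrals equal $J$. Truncating $w_*/w_0$ to $[1/k,k]$ increases their sum by at most $k^{-1}\int w_0g+k^{-a}\int w_0^{-a}d\alpha$. By Lusin's theorem for the finite measure in (11), the truncated ratio can then be approximated by a continuous function with values in $[1/k,k]$ that equals $1$ outside a compact set. This proves (12).

Let $K\ge1$ be a constant depending only on $a$ and $\eta$, to be specified in Step 3. Choose an open interval $Q'\ni x_0$ so small that
$$\Theta(dx)=w(x)g(x)\,dx+\{1+K\mathbb I_{Q'}(x)\}\,w(x)^{-a}\,\mathbb I_{\{x\ne x_0\}}\,\alpha(dx)$$
has mass less than $2J+2\epsilon$. Choose an open interval $Q\ni x_0$ with closure in $Q'$, and $R>|x_0|$ with $(m'+1)\Theta\{|x|>R\}<\epsilon$.

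Finally, take $\vartheta<1/4$ so small that (10) holds and that, whenever $|x-\sigma|\le2\vartheta\langle\sigma\rangle$,
$$\tfrac12\le w(x)/w(\sigma)\le2,\qquad\text{and}\qquad x\in Q'\ \text{ if }\sigma\in Q.\tag{13}$$

Divide $[-e^U,e^U]$ at $x_0$, at $\pm R$ and at quantiles of $\Theta$, into open cells $I$ with $\Theta(I)\le1/N$. Leave any mass at the knots in place. On each cell, replace $\alpha$ by its $m_I$-point Gauss rule, where $m_I=m$ inside $[-R,R]$ and $m_I=m'$ outside. The resulting measure $\alpha'$ has at most
$$(m+1)(2J+2\epsilon)N+\epsilon N+O(1)\tag{14}$$
support points in $[-e^U,e^U]$, and agrees with $\alpha$ elsewhere.

By (8), $\int_I\langle x\rangle^{-1}dx=O(1/(N\inf_Iw))$. This is $O(N^{-1})$ inside $[-R,R]$ and $O(N^{\kappa\lambda-1})$ outside. In both cases,
$$(|I|/\langle x\rangle)^{2m_I}=O(N^{-2m}),\qquad x\in\bar I.\tag{15}$$

STEP 2. *The error from one cell.* Let $D$ be the distribution function of $\alpha'-\alpha$. Fix $\sigma$, and write $z=\sigma-iy$ with $y>0$. Integration by parts gives
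$$\phi_{\alpha'}(1/y)=\phi_\alpha(1/y)\exp\Big\{-\sum_IX_I\Big\},\qquad X_I=\int_I\frac{D(x)}{z-x}\,dx.$$
On $I$, we have $|D|\le\alpha(I)$, and $D$ is orthogonal to polynomials of degree at most $2m_I-2$.

Let $x_I$ be a point of $\bar I$ farthest from $z$, and put $R_I=|z-x_I|$. As a function of $x$, $(z-x)^{-1}$ differs from
$$\Big(\frac{x-x_I}{z-x_I}\Big)^{2k-1}\frac1{z-x}$$
by a polynomial of degree $2k-2$. Therefore
$$|X_I|\le\alpha(I)\Big(\frac{|I|}{R_I}\Big)^{2k-1}\int_I\frac{dx}{|z-x|},\qquad1\le k\le m_I.\tag{16}$$

Introduce the increasing function
$$q(y)=|\phi_\alpha(1/y)|^{1/a}=y\exp\Big\{-\frac1a\int\log|\sigma+iy-u|\,\alpha(du)\Big\}\le1.$$
For $x\in I$ and all real $u$, we have $|x-u|\le\sqrt2\,|\sigma+iR_I-u|$. Hence $g\ge q(R_I)/(\sqrt2R_I)$ on $I$. Integrating over $I$, and noting that $|I|\le2R_I$, we obtain
$$\frac{|I|}{R_I}\le2\min\Big\{1,\frac{\int_Ig}{q(|z-x|)}\Big\},\qquad x\in I.\tag{17}$$

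STEP 3. *Summation over the cells.* Again put $y_0=\vartheta\langle\sigma\rangle$. Set $(\theta,\chi)=(\eta/(2a),K)$ if $\sigma\in Q$, and $(\theta,\chi)=(1/6,1)$ otherwise. By (10),
$$\frac{d\log q}{d\log y}=\frac1a\int\frac{(u-\sigma)^2}{(u-\sigma)^2+y^2}\,\alpha(du)\ge\theta,\qquad0<y\le3y_0.\tag{18}$$

Call a cell *near* if it meets $[\sigma-y_0,\sigma+y_0]$. For $y\le y_0$, let $X'$ be the sum of the $X_I$ over near cells. For $y>y_0$, let $X'=0$. Put $X''=\sum_IX_I-X'$.

On every cell contributing to $X''$ we have $|z-x|\ge y_0$, and hence $\langle x\rangle+y=O(|z-x|)$. From (15), and (16) with $k=m_I$,
$$|X''|=O\big(N^{-2m}\min(1,e^U/y)\big).\tag{19}$$

For large $N$, uniformly in $\sigma$, (15) shows that all near cells lie in $[\sigma-2y_0,\sigma+2y_0]$. By (13), they satisfy
$$\alpha(I)\le\mu:=\frac{\{2w(\sigma)\}^a}{\chi N},\qquad\int_Ig\le\zeta:=\frac2{w(\sigma)N}.$$
Note that $\mu\zeta^a=4^a\chi^{-1}N^{-1-a}$. Both $\mu$ and $\zeta$ tend to $0$, uniformly over those $\sigma$ that have a near cell.

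Let $y\le y_0$, and substitute $x=\sigma+sy$. On near cells, (18) gives $q(|z-x|)\ge q(y)(1+s^2)^{\theta/2}$. By (17), and (16) with $k=m$,
$$|X'|\le2^{2m-1}\mu\int_{\mathbb R}\min\Big\{1,\frac\zeta{q(y)(1+s^2)^{\theta/2}}\Big\}^{2m-1}\frac{ds}{\sqrt{1+s^2}}\le C(a,\theta)\,\mu\,\Psi\Big(\frac\zeta{q(y)}\Big),$$
where $\Psi(u)=u^{2m-1}$ for $u\le1$ and $\Psi(u)=1+\log u$ for $u>1$. Since $\mu\to0$, for large $N$ this and (19) also give
$$e^{|X'|+|X''|}\le2\max\{1,\zeta/q(y)\}^{a/2}.$$
When $X'=0$, the left side is at most $2$.

We now apply (3), using
$$|\phi_{\alpha'}(1/y)-\phi_\alpha(1/y)|\le q(y)^a(|X'|+|X''|)\,e^{|X'|+|X''|}.$$
On $(0,y_0]$, (18) gives $dy/y\le dq/(\theta q)$. The term with the factor $|X'|$ therefore contributes at most
$$\frac{2C(a,\theta)}{\pi\theta}\,\mu\zeta^a\int_0^\infty u^{-a}\Psi(u)\max(1,u)^{a/2}\frac{du}u=\frac{C_*(a,\theta)}\chi N^{-1-a}.$$
The integral converges because $2m-1>a$. The constant $C_*$ depends only on $a$ and $\theta$, so we may take $K=\max\{1,C_*(a,\eta/(2a))\}$ in Step 1.

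For the term with the factor $|X''|$, use $q^ae^{|X'|+|X''|}\le2q^{a/2}$. By (18) and (19), the range $y\le y_0$ contributes $O(N^{-2m})$. Since $y_0\ge\vartheta$, the range $y>y_0$ contributes $O(UN^{-2m})$. Both are $o(N^{-1-a})$. Hence
$$d^*(\alpha,\alpha')\le\{1+C_*(a,1/6)+o(1)\}N^{-1-a}.\tag{20}$$

STEP 4. *The far tails.* Put $T(u)=\alpha\{|x|>e^u\}$, so that $T(u)=O(u^{-p})$. Define
$$u_k=2^kU,\qquad N_k=2^{-k(p-1)/2}U,$$
and let $k_*$ be the first index with $N_k\le1$.

For $k<k_*$, divide the range $u_k\le\log|x|\le u_{k+1}$ by $O(N_k)$ knots into open cells of logarithmic length at most $u_k/N_k$ and mass at most $T(u_k)/N_k$. On each side of the origin, split the mass of each cell between its endpoints, preserving the mean of $\log|x|$. Move the mass with $\log|x|>u_{k_*}$ to the last knot on its side. Applied to $\alpha'$, these operations produce a finitely supported $\beta$. Since $p>1$, they use $O(U)=o(N)$ further atoms.

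We have
$$\frac{T(u_k)}{N_k}=O(U^{-1-p}),\qquad\frac{T(u_k)u_k}{N_k^2}=O(U^{-1-p}),\qquad T(u_{k_*})+\int_{u_{k_*}}^\infty T(u)\,du=O(U^{-1-p}).$$
For the pair $\alpha',\beta$, it follows that $\|D\|_\infty+\sup\Delta_\pm=O(U^{-1-p})$.

Mass at distance more than $3y_0$ from $\sigma$ does not belong to a near cell. By (10), $\alpha'$ thus gives mass at least $\eta$ to $\{|x-\sigma|\ge y_0\}$. As $T(U)\to0$, $\beta$ gives this set mass at least $\eta/2$ for large $N$. Apply (5) to $\alpha'+\nu$ and $\beta+\nu$, with $L=\langle\sigma\rangle$, $c=\vartheta$ and $\min(\eta/2,4)$ in place of $\eta$. This yields
$$d^*(\alpha',\beta)=O(N^{-\kappa(1+p)})=o(N^{-1-a}).\tag{21}$$

By (14), for large $N$ the measure $\beta$ has at most $(m+1)(2J+4\epsilon)N$ support points. Combining (20) and (21),
$$\limsup_{n\to\infty}n^{1+a}E_n^*(\alpha)\le\{1+C_*(a,1/6)\}\{(m+1)(2J+4\epsilon)\}^{1+a}.$$
Since $m$ depends only on $a$, letting $\epsilon\downarrow0$ completes the proof. □
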